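# The Value of an Accurate Surrogate Date in Semi-supervised Risk Prediction with Doubly Censored EHR Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electronic health records (EHRs) supply an approximate onset date for every patient, while chart review supplies the true date for a few. Both dates are censored by the first and last visits. A recent semi-supervised method for this setting augments the supervised maximum likelihood estimator with working models for the surrogate. We ask how the attainable precision depends on the size $\sigma$ of the dating error. In the semiparametric transformation model, with $n$ reviewed charts in a cohort of size $M$, we show that the minimax mean squared error has order $1/M+\sigma^2/n$. A convex estimator attains this rate for all $n$, $M$ and $\sigma$, and we find the exact minimax constant when $\sigma$ is small and the second term dominates. By contrast, in the standard transformation families, every augmentation of the maximum likelihood estimator has asymptotic variance of order at least $1/M+\sigma/n$, so its loss of efficiency is unbounded. The new estimator uses the censoring times of patients who were not censored, which are irrelevant to the supervised likelihood. If these times are discarded, the minimax rate in the right-censored Cox model becomes $1/M+\min(\sigma/n,\sigma^2)$.

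## 1 Introduction

EHR cohorts are large enough to estimate risk effects very precisely, but they seldom contain the date of disease onset. They contain a proxy, such as the date of the first diagnostic code. Correcting the proxy requires manual chart review, and a better proxy should require fewer reviews. This paper determines how many fewer.

Onset is seen only between the first and the last visit, so it is doubly censored. For transformation models, Cai and Cheng (2004) built estimating equations that use the fact that both censoring times are recorded for everyone. Li et al. (2018) developed the nonparametric maximum likelihood estimator (NPMLE). The NPMLE ignores a censoring time unless it actually censors the event, and with exact dates nothing is lost by doing so.

Several methods combine a validated subsample with error-prone outcomes. For right-censored data they include updating (Chen, 2002), raking (Oh et al., 2021), and recent validation- and prediction-assisted Cox estimators (Hait, 2026; Zhuang et al., 2026). Under double censoring, Wang et al. (2023) estimated the survival function, and Zhou, Wang and Wang (2026) estimated risk effects by augmenting the NPMLE. The latter authors suggest that a few good working models capture most of the achievable efficiency. It is known that the efficient full-data score need not be the best one to augment (Robins et al., 1994; Nan et al., 2004), and Hait (2026) makes this point for validated failure indicators. These results concern a surrogate of fixed quality. To our knowledge, none of them determines how the optimal risk scales with the dating error, or whether the usual estimators achieve that scaling.

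We find that they can miss it by a factor of order $1/\sigma$. The likelihood score jumps when the event time crosses a censoring time. A dating error of size $\sigma$ causes a crossing with probability of order $\sigma$, and so costs a variance of order $\sigma$. An estimating function that is Lipschitz in the event time costs only $\sigma^2$, and recorded censoring times make such functions available.

The rest of the paper has four sections. Section 2 introduces the estimator. Section 3 gives its risk, matching lower bounds, and the limit on augmentation. Section 4 works out an example, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 Notation

Let $T>0$ be the event time, $T^*\ge0$ its surrogate, $Z\in\mathbb R^p$ the covariates, and $0\le L<U$ the censoring times. Put $X=\max\{L,\min(T,U)\}$. Let $\delta=1,2,3$ according as $L\le T\le U$, $T>U$ or $T<L$. Define $(X^*,\delta^*)$ from $T^*$ in the same way.

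The cohort consists of $M=n+N$ independent and identically distributed patients. We observe $O_i=(L_i,U_i,Z_i,X_i^*,\delta_i^*)$ for all of them, and also $(X_i,\delta_i)$ for $i\le n$. Write $\rho=n/M$, $V=(1,Z^\top)^\top$ and $x^{\otimes2}=xx^\top$. Throughout, $u\in\mathbb R^p$ is a fixed nonzero vector.

The transformation model is

$$P(T\le t\mid Z)=F\{h(t)+\beta^\top Z\},\qquad F(x)=1-\exp\{-G(e^x)\}.\tag{1}$$

The increasing function $h=\log\Lambda$ is unknown, and the true parameters are $(\beta_0,h_0)$. The known function $G\in C^3[0,\infty)$ satisfies $G(0)=0$, $G'>0$ and $G(\infty)=\infty$. The logarithmic family $G(x)=\log(1+rx)/r$ contains the Cox model ($r=0$) and the proportional odds model ($r=1$). Write $f=F'$, and let $g_0(t\mid z)$ be the conditional density of $T$ when it exists.

### 2.2 Augmenting the supervised estimator

Let $\xi$ be the efficient influence function for $\beta$ based on $(X,\delta,L,U,Z)$, and let $\Sigma=\operatorname{Cov}(\xi)$ be the inverse of the efficient information. Under the usual conditions, $\xi$ is the influence function of the supervised NPMLE $\hat\beta_{SL}$ (Li et al., 2018).

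Zhou et al. (2026) use $\hat\beta_{SL}-\hat A(\hat\gamma-\bar\gamma)$. Here $\hat\gamma$ and $\bar\gamma$ are working-model estimates from the labeled set and from the whole cohort, and $\hat A$ estimates the best coefficient matrix $A$. If $\eta(O)$ is the influence function of $\hat\gamma$, the asymptotic covariance on the $\sqrt n$ scale is $\rho\Sigma+(1-\rho)\operatorname{Cov}(\xi-A\eta)$. Whatever working models are used, this is at least

$$\Sigma_{AUG}=\rho\Sigma+(1-\rho)E\{\operatorname{Cov}(\xi\mid O)\}.\tag{2}$$

The bound (2) corresponds to perfect knowledge of $E(\xi\mid O)$. It is the benchmark that we improve on.

### 2.3 Semi-supervised estimation using the whole observation window

Define

$$W(t)=1(L\le t<U),\qquad Y(t)=1(X\le t<U),\qquad Y^*(t)=1(X^*\le t<U).$$

Then $Y(t)=W(t)1(T\le t)$, and likewise for $Y^*$. If $T$ is independent of $(L,U)$ given $Z$, then

$$E\{Y(t)\mid L,U,Z\}=W(t)F\{h_0(t)+\beta_0^\top Z\}.\tag{3}$$

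This identity underlies the methods of Cai and Cheng (2004) and Wang et al. (2023). We replace $Y_i$ by

$$\tilde Y_i(t)=Y_i^*(t)+\rho^{-1}1(i\le n)\{Y_i(t)-Y_i^*(t)\},$$

which is the familiar difference correction (Robins et al., 1994; Angelopoulos et al., 2023).

Fix an interval $\mathcal I=[\tau_1,\tau_2]\subset(0,\infty)$, a constant $B$, and a weight function $\omega$ with $B^{-1}\le\omega\le B$. The choice $\omega=1$ is allowed. Let $\Phi$ be an antiderivative of $F$. The *window estimator* $(\hat\beta_W,\hat h)$ minimizes

$$Q(\beta,h)=\frac1M\sum_{i=1}^M\int_{\mathcal I}\Big[W_i(t)\Phi\{h(t)+\beta^\top Z_i\}-\tilde Y_i(t)\{h(t)+\beta^\top Z_i\}\Big]\omega(t)\,dt\tag{4}$$

over $|\beta|\le B+1$ and $|h(t)|\le B+1$. Monotonicity is not imposed, and $\hat h(t)$ is taken to minimize the summed integrand at each $t$. The data processes are step functions, so (4) is a finite-dimensional convex program. It needs no bandwidth, no model for $T^*$, and no knowledge of the size of the error.

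### 2.4 Combined estimator

One can append $\hat\beta_{SL}-\hat\beta_W$ to the contrast $\hat\gamma-\bar\gamma$ of Section 2.2. For a fixed law, Theorem 3.1 gives joint asymptotic linearity. Suppose the enlarged contrast has a nonsingular limiting covariance and the best coefficient matrix is consistently estimated. The result is then at least as efficient as both $\hat\beta_W$ and the original augmented estimator, since both belong to the class over which the variance is minimized.

## 3 Finite-sample and asymptotic properties

### 3.1 Risk of the window estimator

We use the following conditions.

**(C1)** Model (1) holds, and $T$ is independent of $(L,U)$ given $Z$. Moreover $|Z|\le B$, $|\beta_0|\le B$, and $|h_0|\le B$ on $\mathcal I$.

**(C2)** $E\{W(t)V^{\otimes2}\}\succeq B^{-1}I$ for all $t\in\mathcal I$.

Censoring may depend on $Z$, and the entry age $L$ may itself be a covariate. The surrogate may depend on $(T,Z,L,U)$ in any way.

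Put $f_t=f\{h_0(t)+\beta_0^\top Z\}$ and define

$$\bar z(t)=\frac{E\{W(t)f_tZ\}}{E\{W(t)f_t\}},\qquad D=\int_{\mathcal I}E\big[W(t)f_t\{Z-\bar z(t)\}^{\otimes2}\big]\omega(t)\,dt,$$

$$\psi=D^{-1}\int_{\mathcal I}\{Z-\bar z(t)\}\big[Y(t)-W(t)F\{h_0(t)+\beta_0^\top Z\}\big]\omega(t)\,dt.$$

Let $\psi^*$ be the same expression with $Y^*$ in place of $Y$. The relevant dating error is

$$d=\int_{\mathcal I}|Y(t)-Y^*(t)|\,dt\le\min(|T-T^*|,\ \tau_2-\tau_1).$$

**Theorem 3.1.** *Suppose that (C1) and (C2) hold and $Ed^2\le\sigma^2$. Put $R=1/M+\sigma^2/n$. For all $n\ge1$ and $N\ge0$,*

$$\hat\beta_W-\beta_0=\frac1M\sum_{i=1}^M\psi_i^*+\frac1n\sum_{i=1}^n(\psi_i-\psi_i^*)+\mathrm{Rem},\qquad E|\mathrm{Rem}|^2\le \frac{CR}{n}.\tag{5}$$

*The linear part has mean zero and covariance $\Sigma_W/n$, where*

$$\Sigma_W=\rho\operatorname{Cov}(\psi)+(1-\rho)\operatorname{Cov}(\psi-\psi^*)\preceq C(\rho+\sigma^2)I.$$

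*In particular, $E|\hat\beta_W-\beta_0|^2\le CR$. The constant $C$ depends only on $(p,G,\mathcal I,B)$.*

Every surrogate satisfies the hypothesis with $\sigma=\tau_2-\tau_1$, so consistency does not depend on its quality. The remainder is negligible relative to $R$ however fast $N$ grows or $\sigma$ shrinks.

For inference, estimate $\bar z$ and $D$ by cohort averages at $(\hat\beta_W,\hat h)$. Let $\hat\Sigma_W$ use the labeled-sample covariances of the resulting $\hat\psi_i$ and $\hat\psi_i-\hat\psi_i^*$.

**Corollary 1.** *Let $n\to\infty$, with $N$, $\sigma$ and the law allowed to vary subject to (C1), (C2) and $d\le\sigma$. If $u^\top\Sigma_Wu/(\rho+\sigma^2)$ stays bounded away from zero, then*

$$\sqrt n\,u^\top(\hat\beta_W-\beta_0)\big/(u^\top\hat\Sigma_Wu)^{1/2}\Rightarrow N(0,1).$$

### 3.2 Minimax risk

Let $\mathcal P(\sigma)$ be the set of laws satisfying (C1), (C2) and $|T^*-T|\le\sigma$. Let

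$$\mathcal R=\inf_{\hat\beta}\sup_{P\in\mathcal P(\sigma)}E_P|\hat\beta-\beta(P)|^2.$$

Define $\mathcal R^-$ in the same way, but for estimators that see only $(L_i,Z_i,X_i^*,\delta_i^*)$ when $i>n$. Such estimators discard the last visit of an unlabeled patient unless it censors the surrogate. The three estimators of Zhou et al. (2026) are of this kind.

**Theorem 3.2.** *Let $B$ be sufficiently large. The following hold for all $n\ge1$, $N\ge0$ and $0<\sigma\le1$, with constants depending only on $(p,G,\mathcal I,B)$.*

*(a) $\mathcal R\asymp 1/M+\sigma^2/n$. This remains true if $(L,U)$ is required to be independent of $(T,T^*,Z)$.*

*(b) $\mathcal R^-\gtrsim 1/M+\min(\sigma/n,\sigma^2)$.*

*(c) In the Cox model, restrict $\mathcal P(\sigma)$ to laws with $L=0$ and $g_0\le B$. Then*

$$\mathcal R\asymp\frac1M+\frac{\sigma^2}n,\qquad \mathcal R^-\asymp\frac1M+\min\Big(\frac\sigma n,\ \sigma^2\Big).$$

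Consider part (c) for a very large cohort. With the last visits recorded, the risk falls like $1/n$ from the first chart onward. Without them, the first $1/\sigma$ reviews do not change its order.

The exact constant requires some smoothness.

**(C3)** Model (1) holds, and $(L,U)$ is independent of $(T,Z)$. The vector $Z$ is bounded and has nonsingular covariance. We have $\tau_0\le L<U\le\tau$ for finite constants $0\le\tau_0<\tau$, and $w(t)=EW(t)$ is bounded away from zero on compact subsets of $(\tau_0,\tau)$. Finally, $\Lambda_0\in C^1[0,\infty)$, $\Lambda_0(0)=0$ and $\Lambda_0'>0$.

Define the positive definite matrix

$$J=E\left\{1(\delta=1)\,\frac{\operatorname{Cov}(Z\mid T)}{h_0'(T)^2}\right\}.$$

Let $0<\sigma_n\le\epsilon_n\to0$. Let $\mathcal P_n$ consist of the laws in model (1) that have the given distribution of $(L,U,Z)$, have $T$ independent of $(L,U)$ given $Z$, have $\Lambda\in C^1$ with $\Lambda(0)=0$, and satisfy

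$$|\beta-\beta_0|+\sup_{t\le\tau+1}|\Lambda'(t)-\Lambda_0'(t)|\le\epsilon_n,\qquad |T^*-T|\le\sigma_n.$$

**Theorem 3.3.** *Suppose that (C3) holds, $n\to\infty$ and $\rho/\sigma_n^2\to0$. Then*

$$\frac n{\sigma_n^2}\inf_{\hat\beta}\sup_{P\in\mathcal P_n}E_P\big[u^\top\{\hat\beta-\beta(P)\}\big]^2\longrightarrow u^\top J^{-1}u.$$

*The window estimator with $\omega=1/h_0'$ comes arbitrarily close to this constant as $\mathcal I$ increases to $(\tau_0,\tau)$.*

Only exactly observed events contribute to $J$. It has the form of the information in a partially linear regression of the scaled error $h_0'(T)(T^*-T)$ on $Z$, with an unknown function of $T$ as nuisance.

### 3.3 The limit of augmentation

The lower bound in Theorem 3.2(b) uses censoring that depends on $Z$ and an error that depends on $U$. The next result shows that augmentation loses the same factor at ordinary laws, under the independence assumption of Zhou et al. (2026). It holds even if the working models use both censoring times.

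Let $\lambda=f/(1-F)$ and $\kappa_t=(\lambda'/\lambda)\{h_0(t)+\beta_0^\top Z\}$. If $U$ has a density $g_U$, define a symmetric matrix $K$ by

$$b^\top Kb=\int g_U(t)\min_{\alpha_0,\alpha_1}E\big\{g_0(t\mid Z)(\kappa_tb^\top Z-\alpha_0-\alpha_1\kappa_t)^2\big\}\,dt.$$

In the Cox model $\kappa_t=1$ and $K=E\{g_U(T)\operatorname{Cov}(Z\mid T)\}$.

**Theorem 3.4.** *Suppose that (C3) holds, $U$ has a density, and the supervised efficient information is nonsingular. Let $T^*=\max(T+\sigma e,0)$, where $|e|\le1$ and $e$ is independent of $(T,Z,L,U)$ with a fixed law. Then, with $e_+=\max(e,0)$,*

$$\liminf_{\sigma\to0}\ \sigma^{-1}E\{\operatorname{Var}(u^\top\xi\mid O)\}\ \ge\ E(e_+)\,u^\top\Sigma K\Sigma u.$$

*The matrix $K$ is positive definite in the Cox model. It is positive definite throughout the logarithmic family if the support of $Z$ contains an open set.*

**Corollary 2.** *In either of these two cases, suppose that $P(e>0)>0$. Take $\mathcal I\subset(\tau_0,\tau)$ and $B$ large enough for (C1) and (C2). There is $c>0$ such that, for all small $\sigma$ and all $\rho\in[0,1]$,*

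$$\frac{u^\top\Sigma_{AUG}\,u}{u^\top\Sigma_W\,u}\ \ge\ c\,\frac{\rho+\sigma}{\rho+\sigma^2}.$$

To reach variance of order $1/M$, the window estimator needs about $M\sigma^2$ reviewed charts. In terms of asymptotic variance, any augmented NPMLE needs at least of order $M\sigma$.

## 4 An Analytic Example

This section evaluates the formulas above. No simulations or patient data are used.

Take the Cox model with $\beta_0=0$, a scalar $Z$ of variance one, and constant hazard $\nu$. Let $L=0$ and let $U$ be uniform on $(0,1)$. Let the code be late by an independent amount uniform on $(0,\sigma)$. Use $\omega(t)=t$ and let $\mathcal I$ increase to $(0,1)$. To leading order in $\sigma$, and then in $\nu$ for a rare disease,

$$\Sigma=\frac2\nu,\qquad K=\nu,\qquad D=J=\nu\int_0^1t^2(1-t)\,dt=\frac\nu{12},$$

$$\operatorname{Var}(\psi)=\frac{\nu}{J^2}\int_0^1\!\!\int_0^s\frac{(s^2-t^2)^2}4\,dt\,ds=\frac{16}{5\nu},\qquad \operatorname{Var}(\psi-\psi^*)=\frac{\sigma^2}{3J}=\frac{4\sigma^2}\nu.$$

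For small $\rho$, the variance relative to the supervised NPMLE is therefore at least about $\rho+\sigma$ for any augmentation. For the window estimator it is about $1.6\rho+2\sigma^2$.

**Table 1.** Leading-order variances relative to the supervised NPMLE.

| $\rho$ | $\sigma$ | Any augmentation (lower bound) | Window estimator | Ratio |
|---|---|---|---|---|
| 0.014 | 0.05 | 0.064 | 0.0274 | 2.3 |
| 0.014 | 0.01 | 0.024 | 0.0226 | 1.1 |
| 0.001 | 0.05 | 0.051 | 0.0066 | 7.7 |
| 0.001 | 0.01 | 0.011 | 0.0018 | 6.1 |

The value $0.014$ is the labeled fraction in the diabetes study of Zhou et al. (2026). The value $\sigma=0.05$ corresponds to delays of up to one year with follow-up of up to twenty years. When $\rho\gg\sigma$, augmentation can be better by a constant factor, which is the reason for the combination in Section 2.4.

## 5 Discussion

When the surrogate date is accurate, the choice of supervised estimator can matter more than the choice of working model. Augmenting the efficient estimator leaves a variance linear in the dating error, while the optimal variance is quadratic. In practice, the first and last visit dates should be kept and used for every patient, including those whose event was observed.

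The gain concerns errors in timing. If a fraction $\alpha$ of the surrogates are grossly wrong and the others are within $\sigma$, Theorem 3.1 gives risk $O\{1/M+(\alpha+\sigma^2)/n\}$. A large advantage should thus be expected only when $\alpha\ll\sigma$. We do not claim that the diabetes code studied by Zhou et al. (2026) is in this regime.

Two questions remain open. We have matched the lower bound for $\mathcal R^-$ only in the right-censored Cox model. We have also found the exact constant only for $\rho\ll\sigma^2\ll1$, although the order of $\mathcal R$ is determined in all regimes.

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382, 669–674.

Cai, T. and Cheng, S. (2004). Semiparametric regression analysis for doubly censored data. *Biometrika* 91, 277–290.

Chen, Y.-H. (2002). Cox regression in cohort studies with validation sampling. *J. R. Stat. Soc. B* 64, 51–62.

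Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7, 935–952.

Hait, S. (2026). Orthogonal validation-augmented Cox regression with internally validated failure indicators. arXiv:2608.28839.

Li, S., Hu, T., Wang, P. and Sun, J. (2018). A class of semiparametric transformation models for doubly censored failure time data. *Scand. J. Stat.* 45, 682–698.

Nan, B., Emond, M. J. and Wellner, J. A. (2004). Information bounds for Cox regression models with missing data. *Ann. Statist.* 32, 723–753.

Oh, E. J., Shepherd, B. E., Lumley, T. and Shaw, P. A. (2021). Raking and regression calibration: methods to address bias from correlated covariate and time-to-event error. *Stat. Med.* 40, 631–649.

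Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Wang, Y., Zhou, Q., Cai, T. and Wang, X. (2023). Semi-supervised estimation of survival rate with doubly-censored survival data. arXiv:2311.02574.

Zhou, J., Wang, E. and Wang, X. (2026). Semi-supervised method for risk prediction with doubly censored EHR data. arXiv:2605.08046.

Zhuang, Z., Zhao, J. and Li, G. (2026). Robust and safe prediction-assisted inference for Cox regression with right-censored data. arXiv:2612.25481.

## Appendix

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $N$ or $\sigma$.

### Appendix A

We use two standard facts. First, for independent centered random elements $\zeta_i$ of a Hilbert space, expanding the fourth power gives

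$$E\Big\|\sum_i\zeta_i\Big\|^4\le3\Big\{\sum_i(E\|\zeta_i\|^4)^{1/2}\Big\}^2.\tag{6}$$

Second, over a uniformly bounded class with finite uniform entropy integral, the supremum of a centered average of $m$ observations has fourth moment at most $C/m^2$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). This covers products of $W(t)$, $Y(t)$ or $Y^*(t)$ with bounded functions of $Z$ that are Lipschitz in a bounded Euclidean parameter.

**Proof of Theorem 3.1.** Write $\|a\|^2=\int_{\mathcal I}|a(t)|^2\omega(t)\,dt$. Put $\vartheta_0(t)=(h_0(t),\beta_0^\top)^\top$, define $\hat\vartheta(t)$ likewise, and let $\Delta=\hat\vartheta-\vartheta_0=(\Delta_h,\Delta_\beta^\top)^\top$.

*Step 1: the score.* Let $c_i=1(i\le n)/n-1/M$, so that $\sum c_i=0$ and $\sum c_i^2=(1-\rho)/n$. Suppressing $t$, put

$$S=\frac1M\sum_iV_i\{\tilde Y_i-W_iF(\vartheta_0^\top V_i)\}=\frac1M\sum_iV_i\{Y_i-W_iF(\vartheta_0^\top V_i)\}+\sum_ic_iV_i(Y_i-Y_i^*).$$

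On the right, the first sum has bounded terms, which are centered by (3). The terms of the second sum may be centered without changing it, because $\sum c_i=0$. Since $|Y-Y^*|\in\{0,1\}$, we have $\|V(Y-Y^*)\|^4\le Cd^2$. Thus (6) gives

$$E\|S\|^4\le C(M^{-2}+\sigma^2n^{-2})\le CR/n.\tag{7}$$

Let $\hat H=M^{-1}\sum_iW_if(\vartheta_0^\top V_i)V_i^{\otimes2}$ and $H=E\hat H$. By (6), $E\|\hat H-H\|^4\le C/M^2$.

*Step 2: a preliminary bound.* Let $\mathcal A$ be the event that $M^{-1}\sum_iW_i(t)V_i^{\otimes2}\succeq(2B)^{-1}I$ for all $t\in\mathcal I$. By (C2) and the second fact, $P(\mathcal A^c)\le C/M^2$.

The function $f$ is bounded below on compact sets, so $Q$ is strongly convex on the constraint set when $\mathcal A$ occurs. Hence

$$0\ge Q(\hat\beta_W,\hat h)-Q(\beta_0,h_0)\ge-\|S\|\|\Delta\|+c\|\Delta\|^2.$$

Therefore $\|\Delta\|\le C\|S\|$ on $\mathcal A$.

*Step 3: the first-order conditions.* Let $\hat S=(\hat S_h,\hat S_\beta^\top)^\top$ be $S$ with $\hat\vartheta$ in place of $\vartheta_0$. At each $t$,

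$$\hat S=S-\hat H\Delta+O(|\Delta|^2),\qquad|\hat S|\le|S|+C|\Delta|.\tag{8}$$

If $|\hat h(t)|<B+1$, then $\hat S_h(t)=0$. Otherwise $|\Delta_h(t)|\ge1$. In both cases $|\hat S_h|\le(|S|+C|\Delta|)|\Delta|$.

Similarly, either $\int_{\mathcal I}\hat S_\beta\,\omega=0$ or $|\Delta_\beta|\ge1$. So the norm of this integral is at most $C(\|S\|+\|\Delta\|)\|\Delta\|$. With $\Pi(t)=(-\bar z(t),I_p)$, we obtain

$$\Big|\int_{\mathcal I}\Pi\hat S\,\omega\Big|\le C(\|S\|^2+\|\Delta\|^2).\tag{9}$$

*Step 4: the expansion.* The definition of $\bar z$ gives $\int_{\mathcal I}\Pi H\Delta\,\omega=D\Delta_\beta$. Also $D=\int_{\mathcal I}\Pi H\Pi^\top\omega\succeq cI$ by (C2). The linear part of (5) equals $D^{-1}\int_{\mathcal I}\Pi S\,\omega$. By (8), (9) and Step 2,

$$|\mathrm{Rem}|\le C(\|S\|^2+\|\hat H-H\|^2)\quad\text{on }\mathcal A.$$

On $\mathcal A^c$, boundedness of $\Delta_\beta$ gives $|\mathrm{Rem}|\le C(1+\|S\|^2)$. Together with (7) and $M^{-2}\le R/n$, these bounds prove (5).

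Finally, the linear part equals $M^{-1}\sum_i\psi_i+\sum_ic_i(\psi_i-\psi_i^*)$. Both sums have mean zero, and they are uncorrelated because $\sum c_i=0$. This gives the covariance formula. Its bound follows from $|\psi|\le C$ and $|\psi-\psi^*|\le Cd$. ∎

**Proof of Corollary 1.** The centered summands of the linear part are bounded by $C(1/M+\sigma/n)\le C(R/n)^{1/2}$. Their total variance in direction $u$ is at least $cR$. Lindeberg's theorem applies, and the remainder is $o_p(R^{1/2})$.

By the second fact, $\sup_t|S(t)|=o_p(1)$. On $\mathcal A$, strong convexity in the single coordinate $h(t)$ gives $|\Delta_h(t)|\le C\{|S(t)|+|\Delta_\beta|\}$. So $\hat h$ is uniformly consistent, and by the second fact so are the estimates of $\bar z$ and $D$.

Uniformly in $i\le n$, the error in $\hat\psi_i$ is therefore $o_p(1)$. The error in $\hat\psi_i-\hat\psi_i^*$ is $o_p(1)d_i=o_p(\sigma)$. Since $|\psi|\le C$ and $|\psi-\psi^*|\le C\sigma$, Chebyshev's inequality gives $\hat\Sigma_W-\Sigma_W=o_p(\rho+\sigma^2)$. ∎

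### Appendix B

We use two lower-bound tools.

- **Van Trees inequality** (Gill and Levit, 1995). If a regular family on $|\theta|\le A$ has Fisher information at most $I$, every estimator of $\theta$ has maximal mean squared error at least $(I+\pi^2/A^2)^{-1}$.
- **Le Cam's two-point bound.** If two laws have parameters $\epsilon$ apart and Kullback–Leibler divergence at most $1/2$, every estimator has maximal mean squared error at least $\epsilon^2/16$.

The following lemma moves $\beta$ while keeping the law of the unlabeled data exactly fixed.

**Lemma 1.** *Assume (C3). Fix $b\in\mathbb R^p$, a compactly supported $a\in C^1[0,\infty)$, and $v\in(0,1)$. Put*

$$q(a,b)=E\big[1(\delta=1)\{a(T)+b^\top Z\}^2/h_0'(T)^2\big].$$

*There are $\eta_0,C>0$ with the following property. For $0<\eta\le\eta_0$ and $0<\sigma\le1$, there exist laws $P_\theta$, $|\theta|\le\eta\sigma$, with parameters $(\beta_0+\theta b,\ h_0+\theta a)$ and the given distribution of $(L,U,Z)$. Under each of them, $|T^*-T|\le\sigma$ and $(L,U)$ is independent of $(T,T^*,Z)$. For every $n$, $N$ and estimator $\hat\theta$,*

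$$\sup_\theta E_\theta(\hat\theta-\theta)^2\ge\frac{\sigma^2}{n\{q(a,b)/v+C(\eta+\sigma)\}+\pi^2/\eta^2}.\tag{10}$$

**Proof.** For small $\theta$, the function $\Lambda_0e^{\theta a}$ has a positive derivative. Let $g_\theta(t\mid z)$ be the corresponding density of $T$. On $[0,\tau+2]$ it is bounded above and away from zero, and has two bounded derivatives in $\theta$. Suppress $z$ and put $\Gamma_\theta(t)=\int_0^t(g_\theta-g_0)$. By (1),

$$\partial_\theta\Gamma_\theta=\dot\Gamma+O(\theta),\qquad\dot\Gamma(t)=g_0(t)\{a(t)+b^\top z\}/h_0'(t).$$

*Construction.* Choose a symmetric density $k$ on $[-1,1]$ that is continuous, is bounded away from zero, and has variance $v$. Let $k^\circ(e)=v^{-1}\int_e^1xk(x)\,dx$ on $[-1,1]$. This is a probability density vanishing at $\pm1$, the zero-bias transform of $k$ (Goldstein and Reinert, 1997). Let $\mathcal K$ be its distribution function.

Given $Z$, let $(T,e)$ have density

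$$p_\theta(t,e)=g_0(t)k(e)+\{g_\theta(t)-g_0(t)\}k^\circ(e)+\frac{\Gamma_\theta(t)}{\sigma v}\,e\,k(e)\qquad(t\le\tau+2),$$

and $p_\theta(t,e)=g_\theta(t)k(e)$ for $t>\tau+2$. The displayed expression equals $g_0k\{1+O(\eta)\}$, so it is positive for small $\eta$. Its integral over $e$ is $g_\theta(t)$. Set $T^*=\max(T+\sigma e,0)$ and draw $(L,U)$ independently.

*Unlabeled data.* Fix $0\le s\le\tau$ and integrate over $e\le(s-t)/\sigma$. Using $\int_{-1}^yek(e)\,de=-vk^\circ(y)$, we find

$$P_\theta(T^*\le s\mid Z)-P_0(T^*\le s\mid Z)=\int_0^{\tau+2}\frac{\partial}{\partial t}\Big\{\Gamma_\theta(t)\,\mathcal K\Big(\frac{s-t}\sigma\Big)\Big\}dt=0.$$

The boundary terms vanish because $\Gamma_\theta(0)=0$ and $(s-\tau-2)/\sigma<-1$. Hence the law of $O$ does not depend on $\theta$.

*Labeled data.* Consider the observation that reveals $(L,U,Z)$, reveals $(T,e)$ if $L-\sigma\le T\le U+\sigma$, and otherwise reveals on which side of this interval $T$ lies. It determines the labeled record, so its Fisher information $I(\theta)$ bounds the information in that record.

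The two side outcomes contribute $O(1)$ to $I(\theta)$. For the left side this holds because the score of $g_\theta$ is bounded. For the right side it holds because the outcome has probability bounded away from zero. Inside the interval, $\sigma\,\partial_\theta p_\theta=\{\dot\Gamma e/v+O(\sigma)\}k$. Therefore

$$\sigma^2I(\theta)\le\frac1vE\int_L^U\frac{\dot\Gamma^2}{g_0}\,dt+C(\eta+\sigma)=\frac{q(a,b)}v+C(\eta+\sigma).$$

The whole sample has information at most $nI(\theta)$, and the van Trees inequality gives (10). ∎

**Proof of Theorem 3.2.** All the lower bounds use $Z$ uniform on $\{-1,1\}^p$, $L=0$, $\Lambda(t)=t$ and $\beta=(\theta,0,\ldots,0)^\top$ with $|\theta|\le1$. Put $\tau=\tau_2+1$. In the Cox model these laws belong to the subclass in (c) when $B$ is large.

*Part (a).* The upper bound is Theorem 3.1. For the lower bound take $U=\tau$. Lemma 1, with $a=0$, $b=(1,0,\ldots,0)^\top$, $v=1/2$ and a fixed small $\eta$, gives $\mathcal R\ge c\sigma^2/n$.

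Next take $T^*=T$ and compare $\theta=0$ with $\theta=\epsilon$. The likelihood ratio of one record is $1+O(\epsilon)$, so its divergence is $O(\epsilon^2)$. The two-point bound with $\epsilon=cM^{-1/2}$ gives $\mathcal R^-\ge\mathcal R\ge c/M$.

*Part (b).* We compare $\theta=0$ and $\theta=\epsilon$, where $\epsilon\le c\sigma$. Let $m=\lceil2\tau/\sigma\rceil$ and $s=\tau/m$, so that $\sigma/3\le s\le\sigma/2$. Put $t_k=ks$, and call $(t_{k-1},t_k]$ cell $k$. Work conditionally on $Z$, and write $z$ for its first coordinate.

The cumulative hazard of $T$ over cell $k\le m$ is

$$A_{\theta k}=G(t_ke^{\theta z})-G(t_{k-1}e^{\theta z}).$$

It satisfies $cs\le A_{\theta k}\le C_0s$ for a constant $C_0$, and $A_{\epsilon k}=A_{0k}\{1+O(\epsilon)\}$.

Let $U$ be conditionally independent of $T$ and supported on $t_1,\ldots,t_m$, with discrete hazards

$$q_{\theta k}=1-\exp(A_{\theta k}-2C_0s)\quad(k<m),\qquad q_{\theta m}=1.$$

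Then $q_{\theta k}\ge cs$ and $q_{\epsilon k}=q_{0k}\{1+O(\epsilon)\}$. Also $P_\theta(U=\tau\mid Z)\ge e^{-2C_0\tau}$, which gives (C2). By construction,

$$P_\theta(X>t_k\mid Z)=e^{-2C_0t_k}\qquad(k<m).\tag{11}$$

Thus the law of the cell containing $X$ does not depend on $\theta$.

Define the surrogate as follows.

- If $T>\tau$, put $T^*=T$.
- If $T$ lies in cell $k$ and $U\ne t_k$, put $T^*=t_k-s/2$.
- If $T$ lies in cell $k$ and $U=t_k$, toss a coin. Put $T^*=t_k+s/2$ with probability $\pi_{\theta k}$, and $T^*=t_k-s/2$ otherwise.

Then $|T^*-T|\le3s/2\le\sigma$. When $X$ lies in cell $k$, the pair $(X^*,\delta^*)$ is either $(t_k-s/2,1)$ or $(t_k,2)$. Given $X>t_{k-1}$, the first value has probability

$$(1-e^{-A_{\theta k}})(1-q_{\theta k}\pi_{\theta k}).\tag{12}$$

Set $\pi_{0k}=1/2$, and choose $\pi_{\epsilon k}$ so that (12) is the same for both values of $\theta$. This gives $q_{\epsilon k}\pi_{\epsilon k}=q_{0k}/2+O(\epsilon)$, and hence $\pi_{\epsilon k}=1/2+O(\epsilon/\sigma)$. For small $c$ this lies in $[1/4,3/4]$. By (11) and (12), the reduced unlabeled record $(L,Z,X^*,\delta^*)$ has exactly the same law under both hypotheses.

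A labeled record is a function of $Z$, $\min(T,\tau)$, $U$ and the coin. The conditional likelihood ratios of $\min(T,\tau)$ and of $U$ are $1+O(\epsilon)$. For $U$ this follows from

$$P_\theta(U=t_k\mid Z)=q_{\theta k}\exp\{G(t_{k-1}e^{\theta z})-2C_0t_{k-1}\}.$$

The coin is tossed with probability at most $C_0s$, and then contributes divergence $O(\epsilon^2/\sigma^2)$. By the chain rule, the divergence for the whole reduced sample is at most $Cn\epsilon^2/\sigma$. The two-point bound with $\epsilon=c\min\{\sigma,(\sigma/n)^{1/2}\}$, together with $\mathcal R^-\ge c/M$, proves (b).

*Part (c).* Only the upper bound for $\mathcal R^-$ remains, and we may assume $M\ge2$. For two patients put $Z_{12}=Z_1-Z_2$ and

$$\chi=1(\delta_1=1,\ X_1<X_2),\qquad\varphi(\beta)=\frac{\chi Z_{12}}{1+e^{\beta^\top Z_{12}}},\qquad\mu(\beta)=E\varphi(\beta).$$

Given the covariates and censoring times, proportional hazards imply that the mean of $\chi$ is $e^{\beta_0^\top Z_{12}}/(1+e^{\beta_0^\top Z_{12}})$ times a factor symmetric in the two patients. Exchanging the patients shows that $\mu(\beta_0)=0$.

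For $t\in\mathcal I$ we have $\chi\ge W_1(t)W_2(t)1(T_1\le t<T_2)$. By (C1) and (C2), on the ball $|\beta|\le B$,

$$-\nabla\mu(\beta)\succeq cE\{W_1(t)W_2(t)Z_{12}^{\otimes2}\}\succeq cI.$$

Hence $|\mu(\beta)|\ge c|\beta-\beta_0|$. For any continuous estimate $\hat\mu$, a minimizer of $|\hat\mu|$ on the ball therefore has error at most $C\sup|\hat\mu-\mu|$.

Define $\chi^*$ and $\varphi^*$ from the surrogates. If $\chi\ne\chi^*$, then $T_1$ is within $2\sigma$ of $U_1$, $U_2$ or $T_2$. Since $g_0\le B$, this has probability at most $C\sigma$.

Let $\hat\mu_0$ be the average of $\varphi^*$ over $\lfloor M/2\rfloor$ disjoint pairs. Let $\hat\mu_1$ add to it the average of $\varphi-\varphi^*$ over $\lfloor n/2\rfloor$ disjoint labeled pairs. The functions $\varphi$ and $\varphi^*$ are bounded in the Sobolev space $H^p$ of the ball. This is a Hilbert space whose norm dominates a multiple of the supremum norm. Bounding squared bias and variance in that space gives

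$$E\sup|\hat\mu_0-\mu|^2\le C(1/M+\sigma^2),\qquad E\sup|\hat\mu_1-\mu|^2\le C(1/M+\sigma/n).$$

Use $\hat\mu_1$ if $n\sigma>1$ and $\hat\mu_0$ otherwise. Both need only the reduced data. ∎

**Proof of Theorem 3.3.** *Lower bound.* Take $b=J^{-1}u$. The function $t\mapsto-b^\top E(Z\mid T=t)$ is continuous on $[0,\tau]$. Approximating it uniformly by $a$ shows that $\inf_aq(a,b)=b^\top Jb$.

For fixed $a$ and small $\eta$, the laws of Lemma 1 lie in $\mathcal P_n$, because $\sigma_n\le\epsilon_n$. Along them $u^\top\beta=u^\top\beta_0+\theta u^\top b$. By (10), the lower limit of the normalized minimax risk is at least $(u^\top b)^2/\{q(a,b)/v+C\eta\}$. Let $\eta\to0$, then $v\to1$, and optimize over $a$. The result is $(u^\top b)^2/(b^\top Jb)=u^\top J^{-1}u$.

*Upper bound.* Fix $\mathcal I\subset(\tau_0,\tau)$ and $\omega=1/h_0'$. For some $B$ and all large $n$, (C1) and (C2) hold throughout $\mathcal P_n$. Let $J_{\mathcal I}$ be $J$ with the extra factor $1(T\in\mathcal I)$ inside the expectation. Since $g_0(t\mid Z)=f_th_0'(t)$, we have $D\to J_{\mathcal I}$ and $\bar z(t)\to E(Z\mid T=t)$, uniformly over $\mathcal P_n$ and $t\in\mathcal I$. Moreover,

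$$u^\top(\psi-\psi^*)=\int_T^{T^*}\ell(t)\,dt,\qquad \ell(t)=1(t\in\mathcal I)W(t)\omega(t)\,u^\top D^{-1}\{Z-\bar z(t)\}.$$

The function $\ell$ is bounded. The event that $T$ is within $\sigma_n$ of $L$, $U$, $\tau_1$ or $\tau_2$ has probability $O(\sigma_n)$. Outside it, $\ell(t)=\ell(T)+o(1)$ uniformly for $|t-T|\le\sigma_n$. Thus, uniformly over $\mathcal P_n$,

$$E\{u^\top(\psi-\psi^*)\}^2\le\sigma_n^2\{E\ell(T)^2+o(1)\}=\sigma_n^2\{u^\top J_{\mathcal I}^{-1}u+o(1)\}.$$

In Theorem 3.1, both $\operatorname{Cov}(\psi)/M$ and $E|\mathrm{Rem}|^2$ are $o(\sigma_n^2/n)$. So the normalized maximal risk of $\hat\beta_W$ has upper limit at most $u^\top J_{\mathcal I}^{-1}u$. Finally, $J_{\mathcal I}\to J$ as $\mathcal I$ increases to $(\tau_0,\tau)$. ∎

### Appendix C

**Proof of Theorem 3.4.** *Step 1: the jump of $\xi$ at $U$.* Consider a supervised submodel with $\partial_\theta\beta=b$ and $\partial_\theta h=a$, where $a$ is locally absolutely continuous. Write $x=h_0(t)+\beta_0^\top Z$. Its scores for an event at $t$ and for right censoring at $t$ are, respectively,

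$$\frac{a'(t)}{h_0'(t)}+\frac{f'(x)}{f(x)}\{a(t)+b^\top Z\}\qquad\text{and}\qquad-\lambda(x)\{a(t)+b^\top Z\}.$$

Since $f'/f+\lambda=\lambda'/\lambda$, their difference is a function of $Z$ in the affine space

$$\mathcal S_t=\kappa_tb^\top Z+\operatorname{span}\{1,\kappa_t\}.$$

By the definition of the efficient score, $u^\top\xi$ is an $L_2$ limit of such scores with $b=\Sigma u$ held fixed. It therefore equals some $\phi_1(T,Z)$ when $\delta=1$ and some $\phi_2(U,Z)$ when $\delta=2$.

Because $w>0$ on $(\tau_0,\tau)$, along a subsequence both components converge almost everywhere for $g_U(t)\,dt\,dP_Z$. A finite-dimensional affine space of random variables is closed under almost sure convergence. Hence $\phi_1(t,Z)-\phi_2(t,Z)\in\mathcal S_t$ for $g_U$-almost every $t$. It follows that

$$E\big[g_0(U\mid Z)\{\phi_1(U,Z)-\phi_2(U,Z)\}^2\big]\ge b^\top Kb.\tag{13}$$

*Step 2: the surrogate cannot locate the jump.* Condition on $(L,U,Z)$. On the event $\delta^*=2$, the record $O$ contains nothing further. Let $p_1$ be the conditional probability of $\{T^*>U\}$, and $p_2$ that of $\{T>U,\ T^*>U\}$.

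A variance is half the mean squared difference of two independent copies. Keep only the pairs in which one copy has $\delta=1$ and the other has $\delta=2$. This gives

$$E\{1(\delta^*=2)\operatorname{Var}(u^\top\xi\mid O)\mid L,U,Z\}\ge\frac{p_2}{p_1}\int_L^U\Psi(t)P(\sigma e>U-t\mid U)\,dt,\tag{14}$$

where $\Psi(t)=g_0(t\mid Z)\{\phi_1(t,Z)-\phi_2(U,Z)\}^2$. As $\sigma\to0$, we have $p_2/p_1\to1$. Once $\sigma<U-L$, the integral equals

$$\sigma\int_0^1\Psi(U-\sigma y)P(e>y)\,dy.$$

For almost every $Z$, the functions $g_0\phi_1^j$, $j=0,1,2$, are locally integrable on $(\tau_0,\tau)$, by (C3) and $E|\xi|^2<\infty$. The variable $U$ has a density and is independent of $Z$, so it is almost surely a Lebesgue point of all three. The right side of (14), divided by $\sigma$, thus converges almost surely to $\Psi(U)E(e_+)$. Fatou's lemma and (13) give the stated inequality.

*Step 3: positivity.* In the logarithmic family, $1/\kappa_t=1+r\Lambda_0(t)e^{\beta_0^\top Z}$. If $b^\top Kb=0$, then for some $t>0$, $\alpha_0$ and $\alpha_1$,

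$$b^\top Z=\alpha_1+\alpha_0\{1+r\Lambda_0(t)e^{\beta_0^\top Z}\}\quad\text{almost surely}.$$

If $r=0$, the right side is constant. If $r>0$ and the support of $Z$ contains an open set, the identity holds on that set by continuity. Differentiating twice gives $\alpha_0\beta_0^{\otimes2}=0$, so the right side is again constant. Since $\operatorname{Cov}(Z)$ is nonsingular, $b=0$. ∎

**Proof of Corollary 2.** By (2) and Theorem 3.4, $u^\top\Sigma_{AUG}u\ge c\{\rho+(1-\rho)\sigma\}$ for small $\sigma$. When $\sigma\le1/2$, this is at least $c(\rho+\sigma)/2$. Theorem 3.1 gives $u^\top\Sigma_Wu\le C(\rho+\sigma^2)$, and the result follows. ∎
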